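# All-or-nothing selection of multiplicative interactions in sparse nonparametric models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of $d\to\infty$ variables is observed in Gaussian white noise of intensity $\varepsilon\to0$. It is a sparse sum of $k$-variate components of Sobolev smoothness $\sigma$, and the nonzero components are to be identified. For general components, the boundaries of almost full and exact selection are known. They are distinct, and both depend on $d$ and on the sparsity index $\beta$. We ask what becomes of them when each component is a product of $k\ge2$ unknown univariate functions. We show that they merge into one sharp boundary $(T\varepsilon^2/2\pi)^{\sigma/(2\sigma+1)}$, which is free of $d$ and $\beta$ and whose rate is free of $k$. Above it, a selector adaptive to sparsity and smoothness is exact. Below it, no selector is asymptotically better than selecting nothing. The constant $T$ is the value of an extremal problem, which we solve for $\sigma=1$ and every $k$. Our condition on the growth of $d$ is necessary. If the components share their factors, a region of almost full selection reappears precisely when $\beta<1-1/k$.

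*Keywords:* Gaussian white noise, functional ANOVA model, multiplicative interaction, sharp selection boundary, spiked tensor

*2020 MSC:* Primary 62G10; Secondary 62C20, 62G20

## 1 Introduction

This article concerns the selection of interactions of a fixed order $k\ge2$ in the model
$$dX_\varepsilon(\mathbf t)=f(\mathbf t)\,d\mathbf t+\varepsilon\,dW(\mathbf t),\qquad \mathbf t\in[0,1]^d, \tag{1}$$
where $dW$ is Gaussian white noise and $d=d_\varepsilon\to\infty$ as $\varepsilon\to0$. Stepanova and Turcicova [20] found the sharp boundary for exact selection in this model. Zhao, Turcicova and Stepanova [21] found the one for almost full selection.

Their theory treats an interaction as an arbitrary smooth function of $k$ variables. Yet every interaction in the simulation study of [21] is a product, $g_i(t_i)g_j(t_j)$ or $g_i(t_i)g_j(t_j)g_l(t_l)$. Products are also a classical model of interaction in two-way layouts [14]. We ask whether the phase diagram of [21] describes such signals. It does not, and we find the diagram that does.

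### 1.1 Sparsity conditions

Let $\mathcal U$ be the family of $k$-element subsets of $\{1,\dots,d\}$, and let $N=\binom dk$. As in [21], we assume that
$$f(\mathbf t)=\sum_{u\in\mathcal U}\eta_uf_u(\mathbf t_u),\qquad \int_0^1f_u(\mathbf t_u)\,dt_j=0\quad(j\in u), \tag{2}$$
where $\mathbf t_u=(t_j)_{j\in u}$. The unknown pattern $\eta$ belongs to
$$\mathcal H=\Big\{\eta\in\{0,1\}^{\mathcal U}:\sum_u\eta_u\le S\Big\},\qquad S=\lfloor CN^{1-\beta}\rfloor,$$
with fixed $\beta\in(0,1)$ and $C>1$. A component is *active* if $\eta_u=1$.

### 1.2 Regularity conditions

Put $\mathring{\mathbb Z}=\mathbb Z\setminus\{0\}$. In the tensor product trigonometric basis, (1)–(2) become
$$X_u=\eta_u\theta_u+\varepsilon\xi_u,\qquad u\in\mathcal U. \tag{3}$$
Here $\theta_u\in\ell_2(\mathring{\mathbb Z}^k)$ holds the Fourier coefficients of $f_u$, and all entries of the arrays $\xi_u$ are independent standard normal. For fixed $\sigma>0$, the class of components used in [20, 21] is
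$$\Theta(r)=\Big\{\theta:\ \sum_{\ell\in\mathring{\mathbb Z}^k}(2\pi|\ell|)^{2\sigma}\theta_\ell^2\le1,\ \ \|\theta\|\ge r\Big\}.$$
A component is a product of univariate functions exactly when its coefficient array has rank one. We therefore study
$$\Theta^\otimes(r)=\{\theta\in\Theta(r):\ \theta=\alpha\,a_1\otimes\dots\otimes a_k,\ \ a_i\in\ell_2(\mathring{\mathbb Z}),\ \|a_i\|=1\}.$$
The factors of any $\theta\in\Theta^\otimes(r)$ satisfy
$$\sum_{\ell=(l_1,\dots,l_k)}|\ell|^{2\sigma}\prod_{i=1}^ka_{i,l_i}^2\le m^{2\sigma},\qquad m=\frac{r^{-1/\sigma}}{2\pi}. \tag{4}$$
Conversely, (4) implies that $r\,a_1\otimes\dots\otimes a_k\in\Theta^\otimes(r)$.

### 1.3 Problem statement

A *selector* is a statistic $\tilde\eta$ with values in $\{0,1\}^{\mathcal U}$. The minimax Hamming risk is
$$\mathcal R(r)=\inf_{\tilde\eta}\ \sup_{\eta\in\mathcal H}\ \sup_{\theta_u\in\Theta^\otimes(r),\,u\in\mathcal U}\mathrm E\sum_u|\tilde\eta_u-\eta_u|.$$
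Selecting nothing gives $\mathcal R(r)\le S$. In the terminology of [10], *exact* selection is possible if $\mathcal R(r_\varepsilon)\to0$, and *almost full* selection is possible if $\mathcal R(r_\varepsilon)/S\to0$. Our growth condition is that of Theorems 4 and 5 in [21]:
$$\varepsilon^2(\log d)^{1+2\sigma}\to0. \tag{5}$$

For the whole class $\Theta(r)$, the boundaries found in [20, 21] are
$$\Big(C_{\sigma,k}^{-1}\,\kappa\,\varepsilon^2\sqrt{2\log N}\Big)^{2\sigma/(4\sigma+k)}, \tag{6}$$
where $C_{\sigma,k}$ is explicit, $\kappa=\sqrt\beta$ for almost full selection, and $\kappa=1+\sqrt{1-\beta}$ for exact selection. Related results hold for additive models [7], Gaussian vectors [6] and groups of coordinates [5]. None of these works constrains the rank of a component.

Rank constraints have been studied for a single finite array. Minimax detection rates for low rank matrices are given in [8]. For rank-one tensors drawn from a *known prior*, thresholds and mutual information formulas are obtained in [3, 9, 13, 16, 18], and matrices with a known block structure are treated in [4]. Our Lemma 2 is a version of these formulas, and we claim no novelty for it. Here no prior is given: the least favourable distribution of energy over frequencies must be found, and one selector must work for all smooth products. To our knowledge, the sharp minimax boundary for $\Theta^\otimes(r)$ has not been obtained before, even for detecting a single component.

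### 1.4 Notation

Limits are taken as $\varepsilon\to0$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2$, $\|\cdot\|_q$ is the $L_q$ or $\ell_q$ norm, and $|\cdot|$ is the Euclidean norm in $\mathbb R^k$. The letter $\xi$ always denotes a standard Gaussian array, and $x_+=\max(x,0)$.

## 2 Construction of an exact selector

We begin with the extremal problem that determines the boundary. For a probability density $p$ on $\mathbb R$, put
$$\Phi_p(x)=\sup_{y\ge0}\Big\{\int\log(1+yp(z))\,dz-(1-x)y\Big\},\qquad 0\le x<1. \tag{7}$$
This function is finite and nondecreasing, and $\Phi_p(0)=0$. For a $k$-tuple of densities $\mathbf p=(p_1,\dots,p_k)$, put
$$\tau(\mathbf p)=\inf_{x\in(0,1)^k}\frac{\sum_i\Phi_{p_i}(x_i)}{\prod_ix_i},\qquad M(\mathbf p)^{2\sigma}=\int_{\mathbb R^k}|z|^{2\sigma}\prod_ip_i(z_i)\,dz. \tag{8}$$
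The density $p_i$ describes how the energy of the $i$th factor is spread over frequencies. Define
$$T=T_{k,\sigma}=\sup\{\tau(\mathbf p):M(\mathbf p)\le1\},\qquad r_\varepsilon^*=\Big(\frac{T\varepsilon^2}{2\pi}\Big)^{\sigma/(2\sigma+1)}. \tag{9}$$
Lemma 1 below shows that $0<T<\infty$.

A *profile* is a $k$-tuple $w=(w_1,\dots,w_k)$ of probability vectors $w_i=(w_{ij})_{j\ge1}$. It is *finite* if only finitely many entries are nonzero. Given an integer $n\ge1$, split $\mathring{\mathbb Z}$ into the blocks $\{l:(j-1)n<|l|\le jn\}$, $j\ge1$, each of size $2n$.

For a finite profile $w$, draw the $j$th block of $a_i$ uniformly from the sphere of radius $\sqrt{w_{ij}}$, independently over $i$ and $j$. Let $\Pi_{n,w}$ be the law of $a_1\otimes\dots\otimes a_k$. For $\gamma>0$ and $t=\gamma n$, put
$$L_{n,w,\gamma}(z)=\int\exp\big(\sqrt t\,\langle z,B\rangle-t/2\big)\,\Pi_{n,w}(dB). \tag{10}$$
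This is the likelihood ratio of $\sqrt tA+\xi$, where $A\sim\Pi_{n,w}$, with respect to $\xi$.

Enumerate as $(w^h,\gamma^h)$, $h\ge1$, all pairs consisting of a finite rational profile and a positive rational number. Set
$$\Lambda(z)=\sum_{n,h\ge1}\frac{L_{n,w^h,\gamma^h}(z)}{n(n+1)h(h+1)}, \tag{11}$$
so that $\mathrm E\Lambda(\xi)=1$. Our selector is
$$\hat\eta_u=\mathbf 1\{\Lambda(X_u/\varepsilon)>N/\varepsilon\},\qquad u\in\mathcal U. \tag{12}$$
It does not involve $\beta$, $\sigma$ or $r$. We make no claim that it can be computed efficiently.

## 3 Main results

Throughout, $k\ge2$, $\sigma>0$ and $\beta\in(0,1)$ are fixed, and $d\to\infty$. We give the upper bound first.

**Theorem 1.** *Let (5) hold, and assume that $\liminf r_\varepsilon/r_\varepsilon^*>1$. Then the selector (12) satisfies*
$$\sup_{\eta\in\mathcal H}\ \sup_{\theta_u\in\Theta^\otimes(r_\varepsilon),\,u\in\mathcal U}\mathrm E\sum_u|\hat\eta_u-\eta_u|\to0.$$

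The next theorem shows that neither the constant in $r_\varepsilon^*$ nor condition (5) can be improved.

**Theorem 2.** *(a) If $\limsup r_\varepsilon/r_\varepsilon^*<1$, then $\mathcal R(r_\varepsilon)/S\to1$.*

*(b) If $\liminf\varepsilon^2(\log d)^{1+2\sigma}>0$, then $\mathcal R((1+\delta)r_\varepsilon^*)/S\to1$ for some $\delta>0$.*

Thus, under (5), the middle region of the phase diagram of [21] disappears. The remaining boundary lies below (6) by a factor of order $(\log d)^{\sigma/(4\sigma+2)}$ when $k=2$, and by at least a power of $1/\varepsilon$ when $k\ge3$.

The reason is that the least favourable likelihood ratio is bounded in probability below $r_\varepsilon^*$. Above $r_\varepsilon^*$, its logarithm is of order $\varepsilon^{-2/(2\sigma+1)}$, which exceeds every correction for multiplicity allowed by (5). The proofs also show that $r_\varepsilon^*$ is the sharp boundary for consistent detection of one smooth product.

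We now evaluate the constant.

**Theorem 3.** *(a) For $k=2$ and every $\sigma>0$,*
$$1/T_{2,\sigma}=\inf\{\|p_1\|_2\|p_2\|_2:M(p_1,p_2)\le1\}.$$
*In particular, $T_{2,1}=5\sqrt{10}/6$.*

*(b) For $k\ge3$, the equation*
$$(1+b^2)\arctan b-b=\frac{2(2k+1)b^3}{3(b^2+2k+1)} \tag{13}$$
*has exactly one positive root $b$, and*
$$T_{k,1}=\frac{8\sqrt{k(2k+1)}\,b^4}{3(1+b^2)(b^2+2k+1)}\left(\frac{(2k+1)(1+b^2)}{2kb^2}\right)^k. \tag{14}$$
*For $\sigma=1$, the supremum in (9) is attained when each $p_i$ is proportional to*
$$v(z)=\Big(\frac{1+b^2}{1+z^2/c^2}-1\Big)_+,\qquad c^2=\frac{2k+1}{kb^2}. \tag{15}$$

Part (a) is an inhomogeneous, minimax counterpart of the spectral transition of [1].

## 4 Numerical illustration

For $\sigma=1$ and $k=2$, Theorem 3 gives $r_\varepsilon^*\approx0.749\,\varepsilon^{2/3}$. For $k=3$, it gives $b\approx1.573$, $T\approx9.99$ and $r_\varepsilon^*\approx1.167\,\varepsilon^{2/3}$.

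The table compares these values with (6) in the six settings of [21], where $\varepsilon=10^{-4}$, $C_{1,2}\approx1.671$ and $C_{1,3}\approx3.445$. Boundaries are in units of $10^{-3}$. They are values of the asymptotic formulas, not simulation results.

| $k$ | $d$ | $\beta$ | General, exact | General, almost full | Products, $r_\varepsilon^*$ |
|---|---|---|---|---|---|
| 2 | 50 | 0.4005 | 3.42 | 2.43 | 1.61 |
| 2 | 100 | 0.5006 | 3.48 | 2.59 | 1.61 |
| 2 | 200 | 0.6008 | 3.52 | 2.74 | 1.61 |
| 3 | 50 | 0.7021 | 6.31 | 5.30 | 2.51 |
| 3 | 100 | 0.8001 | 6.37 | 5.55 | 2.51 |
| 3 | 200 | 0.9016 | 6.34 | 5.77 | 2.51 |

## 5 Extensions

Suppose that $f$ has components of all orders up to a fixed number. Different orders occupy disjoint sets of Fourier coefficients, so Theorems 1 and 2 apply separately to each order $k\ge2$. For main effects the product condition is void, and the results of [20, 21] apply.

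The simulated signals in [21] have a further property: a variable contributes the same factor to every interaction containing it. Let $\mathcal R^{\rm c}(r)$ be the minimax Hamming risk when the active components satisfy
$$\theta_u=\alpha_u\bigotimes_{j\in u}a_j\in\Theta(r)$$
for one unknown system of unit vectors $a_1,\dots,a_d$. Clearly $\mathcal R^{\rm c}\le\mathcal R$, so Theorem 1 remains valid. Below the boundary we have the following result.

**Theorem 4.** *Assume that $\limsup r_\varepsilon/r_\varepsilon^*<1$ and $r_\varepsilon^2\ge64\,\varepsilon^2\log N$. Then*
$$\mathcal R^{\rm c}(r_\varepsilon)\asymp\min\big\{S,\ d\,(r_\varepsilon^*/r_\varepsilon)^{2+1/\sigma}\big\}.$$
*If $\beta>1-1/k$, then $\mathcal R^{\rm c}(r_\varepsilon)\sim S$. The lower bounds need only the first assumption.*

Under (5), we have $\varepsilon\sqrt{\log N}=o(r_\varepsilon^*)$, and $r_\varepsilon^*$ is still the sharp boundary of exact selection. Since $S\asymp d^{k(1-\beta)}$, there are two cases.

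- If $\beta\ge1-1/k$, then $r_\varepsilon^*$ is also the sharp boundary of almost full selection.
- If $\beta<1-1/k$, then, in the range of Theorem 4, almost full selection is possible if and only if $(r_\varepsilon/r_\varepsilon^*)(S/d)^{\sigma/(2\sigma+1)}\to\infty$. The two boundaries then differ in order of magnitude.

## 6 Proofs of Theorems

We first collect the tools. By (4) and (9),
$$r^2/\varepsilon^2=(r/r_\varepsilon^*)^{2+1/\sigma}\,Tm. \tag{16}$$
Replacing $p$ by $c^{-1}p(\cdot/c)$ multiplies $\Phi_p$ by $c$. A common dilation of the $p_i$ therefore multiplies both $\tau$ and $M$ by $c$.

Put $J(v)=\log(1+v)-v/(1+v)$. The first-order condition in (7) gives the parametrization
$$x=\int\frac{yp^2}{1+yp},\qquad\Phi_p(x)=\int J(yp),\qquad\Phi_p'(x)=y, \tag{17}$$
in which $x$ increases from $0$ to $1$ as $y$ increases from $0$ to $\infty$. Define
$$G(\mathbf p,\gamma)=\sup_{x\in[0,1)^k}\Big\{\gamma\prod_ix_i-\sum_i\Phi_{p_i}(x_i)\Big\}.$$
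By (8),
$$0\le G(\mathbf p,\gamma)\le(\gamma-\tau(\mathbf p))_+,\qquad G(\mathbf p,\gamma)>0\iff\gamma>\tau(\mathbf p). \tag{18}$$

To a profile $w$ we attach the densities $p_i^w(z)=w_{ij}/2$ for $j-1<|z|\le j$. We write $\tau(w)$ and $G(w,\gamma)$ for the corresponding values, and put
$$\bar M(w)^{2\sigma}=\sum_{\mathbf j\in\mathbb N^k}|\mathbf j|^{2\sigma}\prod_iw_{ij_i}.$$

**Fact 1 (Gaussian concentration).** *If $g$ is $\lambda$-Lipschitz, then $\operatorname{var}g(\xi)\le\lambda^2$ and $\mathrm P(g(\xi)\le\mathrm Eg(\xi)-x)\le e^{-x^2/(2\lambda^2)}$ for $x>0$.*

The following three lemmas are proved in the Appendix.

**Lemma 1.** *(a) $0<T<\infty$.*

*(b) $|G(w,\gamma)-G(w',\gamma)|\le\gamma\sum_i\|w_i-w_i'\|_1$.*

*(c) Every profile satisfies $\tau(w)\le T\bar M(w)$, and $T$ is the supremum of $\tau(w)/\bar M(w)$ over finite profiles.*

*(d) If $k=2$ and $p_1,p_2\in L_2$, then $\tau(\mathbf p)=(\|p_1\|_2\|p_2\|_2)^{-1}$.*

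In the next two lemmas, $w$ is finite, $t=\gamma n$, $L=L_{n,w,\gamma}$, and $\mathrm P_1$ is the law of $\sqrt tA+\xi$ with $A\sim\Pi_{n,w}$. The function $\log L$ is convex and $\sqrt t$-Lipschitz. Rotations within the blocks preserve $\Pi_{n,w}$ and act transitively on its support. Hence the law of $L(\sqrt tA+\xi)$ is the same for every fixed $A$ in that support.

**Lemma 2.** *For $t\ge1$ and a constant $c_k$ depending only on $k$,*
$$0\le\mathrm E_1\log L-\frac n2G(w,\gamma)\le c_kt^{5/6}+\frac{k\gamma}4.$$

**Lemma 3.** *If $w$ is fixed, $n\to\infty$ and $\gamma\to\gamma_0\in(0,\tau(w))$, then $L$ is bounded in $\mathrm P_1$-probability.*

*Proof of Theorem 1.* The class shrinks as $r$ grows, so we may take $r=(1+\delta)r_\varepsilon^*$ with fixed $\delta>0$. Choose $M_0$ so large that
$$\big((1+\delta/2)M_0\big)^{2\sigma}+\big((1+2/\delta)\sqrt k\big)^{2\sigma}\le\big((1+\delta)M_0\big)^{2\sigma}.$$
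Put $n=\lceil m/M_0\rceil$, and fix a rational $\gamma$ with $(1+\delta)TM_0<\gamma<(1+\delta)^2TM_0$. By (16), $t=\gamma n\le r^2/\varepsilon^2$ for small $\varepsilon$.

Let $\mathcal W=\{w:\bar M(w)\le(1+\delta)M_0\}$. This set is compact in $(\ell_1)^k$, since its elements have uniformly small tails and it is closed by Fatou's lemma. By Lemma 1(b), Lemma 1(c) and (18), the function $G(\cdot,\gamma)$ is continuous and positive on $\mathcal W$. Let $g>0$ be its minimum there.

Choose $\zeta>0$ with $k\gamma(\zeta^2/2+\zeta)\le g/4$. There is a finite set $\mathcal W_0$ of finite rational profiles such that each $w\in\mathcal W$ has some $w'\in\mathcal W_0$ with $\max_i\|w_i-w_i'\|_1\le\zeta^2$. None of $\gamma$, $g$ and $\mathcal W_0$ depends on $\varepsilon$.

Take $\theta=\alpha A\in\Theta^\otimes(r)$, where $A=a_1\otimes\dots\otimes a_k$ and, after a change of sign, $\alpha\ge r$. Let $w_{ij}$ be the squared norm of the $j$th block of $a_i$. A frequency $\ell$ has block index $\mathbf j$ with
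$$|\mathbf j|\le|\ell|/n+\sqrt k\le\max\big\{(1+\delta/2)|\ell|/n,\ (1+2/\delta)\sqrt k\big\}.$$
By (4) and the choice of $M_0$, it follows that $w\in\mathcal W$.

Let $w'\in\mathcal W_0$ approximate $w$, and write $L=L_{n,w',\gamma}$. Rescale the $j$th block of $a_i$ to length $(w_{ij}')^{1/2}$, using any direction for a zero block. The resulting vectors satisfy
$$\|a_i-a_i'\|^2=\sum_j\Big(\sqrt{w_{ij}}-\sqrt{w_{ij}'}\Big)^2\le\zeta^2.$$
Their product $A'$ lies in the support of $\Pi_{n,w'}$, and $\|A-A'\|\le k\zeta$. The Lipschitz property, Lemma 2 and Lemma 1(b) give
$$\mathrm E\log L(\sqrt tA+\xi)\ge\frac n2(g-k\gamma\zeta^2)-tk\zeta\ge\frac{gn}4.$$
The function $\lambda\mapsto\mathrm E\log L(\lambda A+\xi)$ is convex, and it is nonpositive at $0$ by Jensen's inequality. The same lower bound therefore holds at $\lambda=\alpha/\varepsilon\ge\sqrt t$. By Fact 1,
$$\mathrm P\big(\log L(\theta/\varepsilon+\xi)\le gn/8\big)\le\exp\big(-g^2n/(128\gamma)\big).$$

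By (11), $\log\Lambda\ge\log L-O(\log n)$, uniformly over $\mathcal W_0$. Also $n\asymp\varepsilon^{-2/(2\sigma+1)}$, so (5) gives $\log(N/\varepsilon)=o(n)$. For small $\varepsilon$, the last display thus bounds the probability of missing an active component. By Markov's inequality, an inactive component is selected with probability at most $\varepsilon/N$. The risk is at most $\varepsilon+N\exp(-g^2n/(128\gamma))\to0$. ∎

*Proof of Theorem 2.* For $\delta\in(0,1)$, Lemma 1(c) provides a finite profile with $\tau(w)>(1-\delta)T\bar M(w)$. Take $r=(1-\delta)r_\varepsilon^*$ in part (a), which suffices by monotonicity, and $r=(1+\delta)r_\varepsilon^*$ in part (b).

Put $n=\lfloor m/\bar M(w)\rfloor$. Since $|\ell|\le n|\mathbf j|$ on the block with index $\mathbf j$, (4) holds on the support of $\Pi_{n,w}$. Thus $rA\in\Theta^\otimes(r)$ for $A\sim\Pi_{n,w}$. With $t=r^2/\varepsilon^2$, (16) gives
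$$\gamma=t/n\to(r/r_\varepsilon^*)^{2+1/\sigma}\,T\bar M(w). \tag{19}$$

We use the usual reduction to a Bayes problem (cf. [6, 21]). Fix $\zeta\in(0,1)$. Let the $\eta_u$ be Bernoulli variables with mean $q=(1-\zeta)S/N$, and let $\theta_u/r\sim\Pi_{n,w}$, all independently. The Bayes risk is
$$Nq\,\mathrm E_1\min\Big\{1,\frac{1-q}{qL}\Big\}. \tag{20}$$
By the binomial Chernoff bound, the event $\eta\notin\mathcal H$ contributes at most $Ne^{-c(\zeta)S}=o(1)$. If $qL\to0$ in $\mathrm P_1$-probability, we obtain $\mathcal R(r)\ge(1-\zeta-o(1))S$. Since $\zeta$ is arbitrary, it remains to verify this convergence.

In part (a), the limit in (19) is less than $\tau(w)$, so Lemma 3 applies.

In part (b), Lemma 2, (18) and (19) give
$$\mathrm E_1\log L\le\frac t2\Big(1-\frac{1-\delta}{(1+\delta)^{2+1/\sigma}}+o(1)\Big).$$
Fact 1 and transitivity give $\operatorname{var}_1\log L\le t$. By assumption, $t\le c\log N$ for small $\varepsilon$, with $c$ independent of $\delta$. For small $\delta$, therefore, $L\le N^{\beta/2}$ with probability tending to one. As $q\asymp N^{-\beta}$, the proof is complete. ∎

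*Proof of Theorem 3.* (a) By Lemma 1(c) and dilation, the supremum in (9) may be restricted to bounded densities. Lemma 1(d) then gives the first assertion.

For $\sigma=1$, the constraint is $\sum_i\mu_i\le1$, where $\mu_i=\int z^2p_i$. The inequality of Hodges and Lehmann [12] states that $\|p_i\|_2^2\ge3/(5\sqrt{5\mu_i})$, with equality for a centred parabolic density. The optimum is at $\mu_1=\mu_2=1/2$, which gives $T_{2,1}=5\sqrt{10}/6$.

(b) For the moment let $b,c>0$ be arbitrary, and let $v$ be the function in (15). Put $I_0=(1+b^2)\arctan b-b$ and $I_2=2b^3/3-I_0$. Direct integration gives
$$y_0:=\int v=2cI_0,\quad\int z^2v=2c^3I_2,\quad\int\frac v{1+v}=\frac{2c(I_0+I_2)}{1+b^2},\quad J_0:=\int J(v)=\frac{4cI_2}{1+b^2}. \tag{21}$$
Take $c^2=I_0/(kI_2)$, so that $p^*=v/y_0$ has second moment $1/k$. Put $x_0=1-y_0^{-1}\int v/(1+v)$.

We first bound $T$ from above. Let $e(z)=(1+z^2/c^2)/(1+b^2)$. The maximum of $\log(1+s)-se(z)$ over $s\ge0$ is attained at $s=v(z)$ and equals $J(v(z))$. Every density $p$ with second moment $1/k$ has $\int ep=\int ep^*=1-x_0$. Hence
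$$\Phi_p(x_0)=\sup_{y\ge0}\int\{\log(1+yp)-ype\}\le J_0,$$
with equality for $p=p^*$. If $M(\mathbf p)\le1$, dilation and the Cauchy–Schwarz inequality give
$$\sum_i\Phi_{p_i}(x_0)\le J_0\sum_i\sqrt{k\mu_i}\le kJ_0.$$
Thus $T\le kJ_0/x_0^k$.

Suppose that $x_0$ minimizes $\Phi_{p^*}(x)/x^k$. Since $\sum_ix_i^k\ge k\prod_ix_i$, we then have $\tau(p^*,\dots,p^*)\ge kJ_0/x_0^k$, and the upper bound is attained. We show that this happens when $b$ solves (13), by a variation diminishing argument (cf. [15]).

Put $\psi(\omega)=\omega^2/(1+\omega)-kJ(\omega)$, so that
$$\psi'(\omega)=\frac{\omega(\omega-k+2)}{(1+\omega)^2}.$$
Take $y=sy_0$ in (17), where $s=1$ corresponds to $x=x_0$. Integration over the level sets of $sv$ gives $x\Phi_{p^*}'(x)-k\Phi_{p^*}(x)=\int\psi(sv)=2cD(s,b)$, where
$$D(s,b)=\int_0^\infty\psi'(\omega)\lambda_{s,b}(\omega)\,d\omega,\qquad\lambda_{s,b}(\omega)=\sqrt{\frac{(sb^2-\omega)_+}{s+\omega}}.$$
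For distinct pairs with $s\le s'$ and $b\le b'$, we claim that
$$D(s',b')\le0\ \Longrightarrow\ D(s,b)<0. \tag{22}$$
If $s'b'^2\le k-2$, this follows from the sign of $\psi'$. Otherwise, the ratio $\rho=\lambda_{s,b}/\lambda_{s',b'}$ is nonincreasing on $[0,s'b'^2)$ and strictly decreasing near $0$. Since $\psi'$ changes sign from negative to positive at $k-2$, we get $D(s,b)<\rho(k-2)D(s',b')$. This proves (22).

By (21),
$$D(1,b)=\frac{b^2I_0-(2k+1)I_2}{1+b^2}.$$
This is negative for $b^2\le k-2$ and positive for large $b$. By (22), it has exactly one positive zero, and the equation $D(1,b)=0$ is (13). At this zero, (22) shows that $D(s,b)$ is negative for $s<1$ and positive for $s>1$. So $x_0$ is the required minimizer, and $T=kJ_0/x_0^k$.

Finally, at this zero,
$$\frac{I_2}{I_0}=\frac{b^2}{2k+1},\qquad I_2=\frac{2b^5}{3(b^2+2k+1)},\qquad x_0=\frac{2kb^2}{(2k+1)(1+b^2)}.$$
Substitution yields (14) and the value of $c$ in (15). ∎

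*Proof of Theorem 4.* Write $r=r_\varepsilon$, $\lambda=r/\varepsilon$ and $Q=(r_\varepsilon^*/r)^{2+1/\sigma}$. By (16), $Q=Tm/\lambda^2$, and $Q>1$ for small $\varepsilon$.

*Upper bound.* Since $\mathcal R^{\rm c}\le S$, it suffices to construct a selector with risk $O(dQ)$. Put $n=\lceil(8k)^{1/\sigma}m\rceil$. Let $\mathcal N$ be a $1/(8k)$-net of the unit ball on the coordinates $0<|l|\le n$, contained in that ball and having at most $(17k)^{2n}$ points. For $\mathbf b\in\mathcal N^d$, put
$$E(\mathbf b)=\Big\{u:\Big|\Big\langle X_u/\varepsilon,\bigotimes_{j\in u}b_j\Big\rangle\Big|>\lambda/2\Big\}.$$
Select a largest one among these sets.

If $j$ belongs to an active set, (4) gives $\sum_{|l|>n}a_{j,l}^2\le(8k)^{-2}$. There is thus a nonrandom $\mathbf b^*$ with $\|a_j-b_j^*\|\le1/(4k)$ for all such $j$. For active $u$, the inner product defining $E(\mathbf b^*)$ has mean at least $3\lambda/4$ in absolute value, and variance at most one. Hence $E(\mathbf b^*)$ contains all active sets, except with probability at most $Ne^{-\lambda^2/32}\le1/N$.

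Outside this exceptional event, the selected set is at least as large as the active set. Its misses are then no more numerous than its false selections.

Let $V$ be the maximum over $\mathbf b$ of the number of inactive sets in $E(\mathbf b)$. Independence and a union bound give, for $x>0$,
$$\mathrm P(V\ge x)\le(17k)^{2nd}\big(Ne^{-\lambda^2/8}\big)^{\lceil x\rceil}\le(17k)^{2nd}e^{-x\lambda^2/16}.$$
So $\mathrm EV\le16\lambda^{-2}(2nd\log(17k)+1)=O(dQ)$. The risk is at most $2\mathrm EV+1$.

*Lower bound.* Put $d'=\lfloor d/k\rfloor$. On $d'$ disjoint sets $u$, the common factor condition is no restriction, so we can use the prior for $\theta_u$ from the proof of Theorem 2(a).

Activate $\min(S,d')$ of these sets independently with probability $1/2$ each. By Lemma 3, each has Bayes error $\frac12\mathrm E_1\min(1,1/L)$ bounded away from zero. Thus
$$\mathcal R^{\rm c}(r)\ge c\min(S,d) \tag{23}$$
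for some $c>0$. If $\beta>1-1/k$, then $S=o(d')$. The argument at (20), with $d'$ in place of $N$, then gives $\mathcal R^{\rm c}(r)\sim S$.

Let $\Delta=\min\{\lfloor S/d'\rfloor,\lfloor Q/(2T)\rfloor\}$. If $\Delta<5k$, then $\min(S,dQ)=O(\min(S,d))$, and (23) suffices. Suppose that $\Delta\ge5k$.

Identify $kd'$ variables with $k$ copies of $\mathbb Z/d'\mathbb Z$. The sets with one element in each copy split into $(d')^{k-1}$ perfect matchings, namely the cosets of the diagonal. Since $S=o(d^k)$, we can take $\Delta$ of these matchings. Their union $\mathcal E$ has $\Delta d'\le S$ members, and each variable lies in at most $\Delta$ of them.

Now put $n=\lfloor m/\sqrt k\rfloor$. Let the $a_j$ be independent and uniform on the unit sphere of the coordinates $0<|l|\le n$, and let $\alpha_u=r$. Then (4) holds. Let the $\eta_u$ be independent fair bits for $u\in\mathcal E$, and zero otherwise.

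Write $\mathrm P_\eta$ for the law of the data given $\eta$, and put $R_j=\langle a_j,a_j'\rangle$ for an independent copy $(a_j')$. The mutual information satisfies
$$I(\eta;X)\le\max_\eta\mathrm{KL}(\mathrm P_\eta\|\mathrm P_0)\le\max_\eta\log\mathrm E_0\Big(\frac{d\mathrm P_\eta}{d\mathrm P_0}\Big)^2\le\log\mathrm E\exp\Big(\lambda^2\sum_{u\in\mathcal E}\prod_{j\in u}|R_j|\Big).$$
We have $\prod_{j\in u}|R_j|\le k^{-1}\sum_{j\in u}R_j^2$. Also $\lambda^2\Delta/k\le m/(2k)\le n/2$ for small $\varepsilon$. Inequality (29) of the Appendix, for a single block, gives $\mathrm Ee^{nR_j^2/2}\le\sqrt2$. Hence $I(\eta;X)\le d/2$.

Let $e_u$ be the Bayes error of a given selector at $u$. The inequalities of Fano and Pinsker, and independence of the bits, give
$$2\sum_{u\in\mathcal E}(1/2-e_u)^2\le\sum_{u\in\mathcal E}I(\eta_u;X)\le d/2.$$
As $\Delta d'\ge4d$ for large $d$, the Cauchy–Schwarz inequality yields $\sum_{u\in\mathcal E}e_u\ge\Delta d'/4\asymp\min(S,dQ)$. ∎

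## Appendix

*Proof of Lemma 1.* The inequality $\log(1+v)\ge v-v^2/2$ gives
$$\Phi_p(x)\ge\frac{x^2}{2\|p\|_2^2}. \tag{24}$$

(a) We have $\sum_ix_i^2\ge k\prod_ix_i$ on $[0,1]^k$. So (24), applied to uniform densities, gives $T>0$.

If $M(\mathbf p)\le1$, each $p_i$ has mass at most $1/4$ outside $[-z_0,z_0]$, where $z_0=2^{1/\sigma}$. By Jensen's inequality,
$$\Phi_{p_i}(1/2)\le\sup_{y\ge0}\{2z_0\log(1+y/(2z_0))-y/4\}<\infty.$$
Hence $T<\infty$.

(b) If $\|p-p'\|_1\le\zeta$, then $\int\log(1+yp')\le\int\log(1+yp)+y\zeta$. Therefore $\Phi_{p'}((x-\zeta)_+)\le\Phi_p(x)$. Replacing each $x_i$ by $(x_i-\zeta_i)_+$ lowers $\prod_ix_i$ by at most $\sum_i\zeta_i$. The claim follows, since $\|p_i^w-p_i^{w'}\|_1=\|w_i-w_i'\|_1$.

(c) By dilation, $\tau(w)\le TM(\mathbf p^w)\le T\bar M(w)$.

Conversely, let $M(\mathbf p)\le1$. Let $p_i'$ be $p_i$ conditioned on a bounded interval of mass $c_i$. Then
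$$\int\log(1+yp_i)\le\int\log(1+c_iyp_i')+(1-c_i)y,$$
so that $\Phi_{p_i}(c_ix)\le\Phi_{p_i'}(x)$. It follows that $\tau(\mathbf p')\ge\tau(\mathbf p)\prod_ic_i$, while $M(\mathbf p')^{2\sigma}\le1/\prod_ic_i$.

Dilate $\mathbf p'$ by a factor $c$, and average each density over the sets $\{j-1<|z|\le j\}$. This produces a finite profile $w$. By Jensen's inequality, averaging does not decrease $\Phi$, so $\tau(w)\ge c\,\tau(\mathbf p')$. Also
$$\bar M(w)^{2\sigma}\le\int(c|z|+\sqrt k)^{2\sigma}\prod_ip_i'(z_i)\,dz.$$
Letting $c\to\infty$ and then $c_i\to1$ gives $\sup_w\tau(w)/\bar M(w)\ge\tau(\mathbf p)$.

(d) The lower bound on $\tau$ follows from (24). By (17) and dominated convergence, the two sides of (24) are asymptotically equal as $x\to0$. Taking $x_i=s\|p_i\|_2$ with $s\to0$ gives the upper bound. ∎

For the next proof we need the following result; see [11] for the derivative, [17] for concavity, and Section 2.1 of [19].

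**Fact 2.** *Let $V_0,\dots,V_k$ be bounded, possibly dependent, finite-dimensional random vectors. Let $Z_i=\sqrt{y_i}V_i+\xi_i$, with independent noises. The mutual information between $V=(V_i)$ and $Z=(Z_i)$ is concave and continuously differentiable in $y\in[0,\infty)^{k+1}$. Its $i$th partial derivative is $\frac12\mathrm E\|V_i-\mathrm E(V_i\mid Z)\|^2$.*

*Proof of Lemma 2.* The use of auxiliary observations and convexity follows [9, 19]. The concentration argument in Step 3 is adapted from [2].

Let $A=a_1\otimes\dots\otimes a_k\sim\Pi_{n,w}$. On the finitely many coordinates involved, observe
$$Z_0=\sqrt tA+\xi_0,\qquad Z_i=\sqrt{y_i}\,a_i+\xi_i\quad(1\le i\le k).$$
Let $F(t,y)$ be the Kullback–Leibler divergence of the law of $Z$ from that of pure noise. It equals $\frac12(t+\sum_iy_i)$ minus the mutual information, and $F(t,0)=\mathrm E_1\log L$.

Let $(b_1,\dots,b_k)$ be a draw from the posterior law of $(a_1,\dots,a_k)$, and put $Q_i=\langle a_i,b_i\rangle$. By Fact 2, $F$ is convex and nondecreasing, with
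$$\partial_tF=\tfrac12\mathrm E\prod_iQ_i,\qquad\partial_{y_i}F=\tfrac12q_i,\qquad q_i:=\mathrm EQ_i\in[0,1]. \tag{25}$$
By independence, $F(0,y)=\sum_iK_i(y_i)$, where $K_i$ is the divergence for $Z_i$ alone. Put $K_i^*(x)=\sup_{y\ge0}\{xy/2-K_i(y)\}$.

*Step 1: one factor.* Let $U$ be uniform on the unit sphere of $\mathbb R^\nu$, and let $I_\nu(y)=I(U;\sqrt yU+\xi)$. We claim that
$$\frac{\nu-1}2\log(1+y/\nu)\le I_\nu(y)\le\frac\nu2\log(1+y/\nu).$$
The upper bound is the capacity of the Gaussian channel. For the lower bound, write an $N(0,(y/\nu)\mathrm{Id})$ vector as $\varrho U$, with $\varrho$ its norm, and put $Y=\varrho U+\xi$. Then
$$\frac\nu2\log(1+y/\nu)=I(\varrho;Y)+I(U;Y\mid\varrho).$$
The last term is $\mathrm EI_\nu(\varrho^2)$, which is at most $I_\nu(y)$ by concavity. Moreover,
$$I(\varrho;Y)\le I(\varrho;Y\mid U)\le\tfrac12\log(1+\operatorname{var}\varrho),$$
and $\operatorname{var}\varrho\le y/\nu$ by Fact 1. This proves the claim.

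Summing over the blocks, with $\nu=2n$, gives
$$-\frac y4\le\frac{ny}2-K_i(ny)-\frac n2\int\log(1+yp_i^w)\le0.$$
Consequently,
$$\frac n2\Phi_{p_i^w}\Big(\Big(x-\frac1{2n}\Big)_+\Big)\le K_i^*(x)\le\frac n2\Phi_{p_i^w}(x), \tag{26}$$
where the left inequality also holds at $x=1$.

*Step 2: the lower bound.* At $t=0$ the $Q_i$ are independent, and $q_i$ increases continuously from $0$ towards $1$ as $y_i$ grows. Given $x\in[0,1)^k$, choose $y$ so that $q_i=x_i$. The tangent plane to $F$ at $(0,y)$ gives
$$F(t,0)\ge\sum_iK_i(y_i)+\frac t2\prod_ix_i-\frac12\sum_ix_iy_i\ge\frac t2\prod_ix_i-\sum_iK_i^*(x_i).$$
By (26), $F(t,0)\ge\frac n2G(w,\gamma)$.

*Step 3: concentration of the $Q_i$.* Put $s_0=t^{5/12}$ and $y_i=s_i^2$. Below, $c$ denotes constants depending only on $k$. We show that some $s\in[s_0,2s_0]^k$ satisfies
$$\sum_i\operatorname{var}Q_i\le ct^{-1/6}. \tag{27}$$

With $B=b_1\otimes\dots\otimes b_k$, the posterior density with respect to the prior is $e^{H-\varphi(s)}$, where
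$$H=\sqrt t\,\langle Z_0,B\rangle+\sum_i\{s_i\langle\xi_i,b_i\rangle+s_i^2(Q_i+1)\}$$
and $\varphi(s)$ is the random normalizing constant. Put $\bar\varphi=\mathrm E\varphi$ and
$$H_i=\partial_{s_i}H=\langle\xi_i,b_i\rangle+2s_i(Q_i+1).$$
Given the signal and the noise, $\partial_i\varphi$ is the mean of $H_i$, and $\partial_i^2\varphi$ is at least its variance. In particular, $\varphi$ is convex in each $s_i$.

Let $b'$ be a second, conditionally independent posterior draw. For $g=1$ or $g=Q_i$, Gaussian integration by parts gives
$$\mathrm E\,g\langle\xi_i,b_i\rangle=s_i\,\mathrm E\,g\,(1-\langle b_i,b_i'\rangle).$$
By Bayes' rule, $\langle b_i,b_i'\rangle$ has the same law as $Q_i$. Hence $\partial_i\bar\varphi=s_i(3+q_i)\in[0,4s_i]$, and
$$\operatorname{cov}(Q_i,H_i)=2s_i\operatorname{var}Q_i-s_i\operatorname{cov}(Q_i,\langle b_i,b_i'\rangle)\ge s_i\operatorname{var}Q_i.$$
Since $|Q_i|\le1$, we obtain
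$$s_i\operatorname{var}Q_i\le\mathrm E|H_i-\mathrm EH_i|\le(\partial_i^2\bar\varphi)^{1/2}+\mathrm E|\partial_i\varphi-\partial_i\bar\varphi|. \tag{28}$$

By transitivity, the law of $\varphi(s)$ given the $a_i$ does not depend on them. Fact 1 thus gives $\operatorname{var}\varphi(s)\le t+|s|^2\le ct$ on $[0,3s_0]^k$. Let $h=t^{1/4}\le s_0$. Bounding derivatives of convex functions by difference quotients, and displaying only the $i$th argument, we get
$$\mathrm E|\partial_i\varphi-\partial_i\bar\varphi|\le\partial_i\bar\varphi(s_i+h)-\partial_i\bar\varphi(s_i-h)+c\sqrt t/h.$$

Now average over $s_i\in[s_0,2s_0]$ and use $0\le\partial_i\bar\varphi\le4s_i$. The difference on the right has average at most $24h$, and $\partial_i^2\bar\varphi$ has average at most $8$. By (28), the average of $\sum_i\operatorname{var}Q_i$ over $[s_0,2s_0]^k$ is at most $ct^{1/4}/s_0$. This proves (27).

*Step 4: the upper bound.* Take $y$ from Step 3. Taylor's formula on $[-1,1]^k$ and (27) give $\mathrm E\prod_iQ_i\le\prod_iq_i+ct^{-1/6}$. For every $y'\in[0,\infty)^k$, the tangent plane at $(t,y)$ gives
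$$\sum_iK_i(y_i')=F(0,y')\ge F(t,y)-\frac t2\mathrm E\prod_iQ_i+\frac12\sum_iq_i(y_i'-y_i).$$
Optimize over $y'$, and use $\sum_iy_i\le4kt^{5/6}$. This yields
$$F(t,0)\le F(t,y)\le\frac t2\prod_iq_i-\sum_iK_i^*(q_i)+ct^{5/6}.$$
Finally, apply (26), and note that $x_i=(q_i-1/(2n))_+$ satisfies $\prod_iq_i\le\prod_ix_i+k/(2n)$. ∎

*Proof of Lemma 3.* We use a second moment bound restricted to small overlaps; for related arguments see [13, 18].

For independent $A,B\sim\Pi_{n,w}$, write $R=\langle A,B\rangle=\prod_iR_i$, where the $R_i=\langle a_i,b_i\rangle$ are independent. Each $R_i$ equals $\sum_jw_{ij}U_{ij}$, where the $U_{ij}$ are independent copies of one coordinate of a uniform unit vector in $\mathbb R^{2n}$. The even moments of $U_{ij}$ are at most those of $N(0,1/(2n))$. With $\nu_i=\|p_i^w\|_2^2=\frac12\sum_jw_{ij}^2\le\frac12$, this gives
$$\mathrm Ee^{sR_i}\le e^{s^2\nu_i/(2n)}\quad(s\in\mathbb R),\qquad\mathrm Ee^{sR_i^2}\le(1-2s\nu_i/n)^{-1/2}\quad(0\le2s\nu_i<n). \tag{29}$$
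The second bound follows from the first by integration against a Gaussian variable.

Let $Z=\sqrt tA+\xi$. For a set $E\subset[-1,1]$, let $L_E$ be the integral (10) at $Z$, restricted to those $B$ with $\langle A,B\rangle\in E$. Integrating out the noise gives
$$\mathrm EL_E=\mathrm E\,e^{tR}\,\mathbf 1\{R\in E\}. \tag{30}$$

If $k=2$, then (29) and (30) give $\mathrm E_1L\le(1-\gamma^2\nu_1\nu_2)^{-1/2}$. By Lemma 1(d), this is bounded.

Let $k\ge3$. Let $\tilde R$ be the inner product of $A$ with a draw from its posterior law, so that $\mathrm P(\tilde R\in E\mid A,Z)=L_E/L$. Put $t'=\tau(w)n$. By Lemma 2 and (18), $F(t',0)=O(n^{5/6})$. Convexity and (25) then give
$$0\le\mathrm E\tilde R\le\frac{2F(t',0)}{t'-t}\to0.$$

For $\delta,\zeta\in(0,1)$, we have $\mathrm P_1(L\le\zeta)\le\zeta$, because $L$ is a likelihood ratio. By (30),
$$\mathrm P(\tilde R<-\delta)\le\zeta+e^{-t\delta}/\zeta.$$
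So the negative part of $\tilde R$ tends to zero in mean, and therefore $\mathrm E|\tilde R|\to0$. It follows that $L_{[-\delta,\delta]}/L\to1$ in probability for each fixed $\delta$.

When $|R|\le\delta$, we have
$$|R|\le\delta^{1/3}|R|^{2/k}\le\delta^{1/3}k^{-1}\sum_iR_i^2.$$
Choose $\delta$ so that eventually $\gamma\delta^{1/3}/k\le1/2$. Then (29) and (30) give $\mathrm EL_{[-\delta,\delta]}\le2^{k/2}$. Thus $L$ is bounded in probability. ∎
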